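\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{Integer real replicas near the zero-field spin-glass transition:
logarithmic stabilization and the origin of ultrametricity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how far the real-replica equations of Jani\v{s} and Zdeborov\'a can
stabilize the zero-field Sherrington-Kirkpatrick model without analytic
continuation in the number $n$ of replicas. No ansatz is imposed on the overlap
and susceptibility matrices. Every solution is unstable at every $T<T_c$. When
$\theta=1-T/T_c\to0$ at fixed $n$, we write the replicon eigenvalue as
$-\kappa\theta^2$ and prove that the least $\kappa$ attainable with at most $n$
replicas is of exact order $1/\ln n$. In the same limit stability forces a
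hierarchy. The absolute values of the rescaled overlaps are ultrametric up to a
mean error $O(\kappa^{1/3})$, and the $\theta^4$ coefficient of the energy is
within $O(\kappa^2)$ of the Parisi value. The constants do not depend on $n$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

The replica-symmetric solution of the Sherrington-Kirkpatrick (SK)
model\cite{SK} is unstable in the spin-glass phase.\cite{AT} It has to be
replaced by the replica-symmetry breaking (RSB) solution of Parisi,\cite{Parisi}
which is known to give the exact free energy.\cite{GT} Its order parameter in
zero field was recently shown to fill an interval at all
$0<T<T_c$.\cite{Lopatto} The algebraic derivation of this solution has two
unusual ingredients: an ultrametric ansatz, and a continuation of block sizes to
values smaller than one.

Jani\v{s} and Zdeborov\'a\cite{JZ} looked for a thermodynamic origin of this
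structure. They derived mean-field equations for $n$ real replicas, with a
matrix $q$ of overlaps and a matrix $\chi$ of local susceptibilities as order
parameters. They found that the symmetric solutions with integer $n$ remain
unstable. Continuation to $n<1$ reduces the instability near $T_c$ from
$\frac43\theta^2$ to $\frac4{27}\theta^2$, where $\theta=1-T/T_c$. With $K$
continued levels it becomes $\frac43\theta^2/(2K+1)^2$.\cite{JK} The authors of
Ref.~\onlinecite{JZ} concluded that $q$ is structureless and that continuation
is the only route to stability. They left open whether a homogeneous state other
than that of Parisi exists.

Their equations, however, make sense for arbitrary matrices. Hierarchies with
block sizes larger than one appeared in the solution of Sommers\cite{Sommers}
and in the derivation of the Sompolinsky functional\cite{Sompolinsky} by De
Dominicis, Gabay and Orland.\cite{DGO} There the tree structure is assumed and
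the block sizes are sent to infinity. Ultrametricity itself has been derived
from overlap equivalence,\cite{PRT} and proved for Gibbs measures obeying the
Ghirlanda-Guerra identities.\cite{Panchenko} The free-energy cost of violating
it was computed with constrained real replicas, within a Parisi
ansatz.\cite{FPV} These results do not restrict a general stationary point of
the real-replica equations.

Our purpose is to treat all such stationary points at once. We show that near
the zero-field transition integer replicas can reduce the instability to
$\kappa\theta^2$ for any $\kappa>0$, and that the number of replicas needed is
exponential in $1/\kappa$. The proof of the lower bound also shows that a
solution with small $\kappa$ must be nearly ultrametric. Thus, in this regime,
the hierarchy follows from stationarity and approximate linear stability alone.

We introduce the equations and state the results in Sec.~\ref{sec:Model}.
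Section~\ref{sec:Critical} reduces the critical region to two matrix equations,
which we illustrate with two replicas in Sec.~\ref{sec:Two}. The lower bound and
ultrametricity are proved in Sec.~\ref{sec:Hierarchy}. Solutions matching the
lower bound are constructed in Sec.~\ref{sec:Tree}. We discuss the outcome in
Sec.~\ref{sec:Conclusions}.

\section{Real-replica equations and their stability}\label{sec:Model}

\subsection{Order parameters and stability conditions}

We work in zero field with $J=T_c=1$, $\beta=1/T$ and integer $n\ge1$. Matrices
are real and symmetric, $\|X\|^2=\Tr X^2$, and $X\succeq Y$ means that $X-Y$ is
positive semidefinite. Entrywise products and powers are denoted $X\circ Y$ and
$X^{\circ m}$. By the Schur product theorem they preserve positive
semidefiniteness.

Given $q\succeq0$ and $\chi$, let $y$ be a centered Gaussian vector with
covariance $\beta^2q$, and let $\E$ be the average over $y$. Denote by $M(y)$
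and $C(y)=\nabla M(y)$ the mean and the covariance matrix of $S\in\{\pm1\}^n$
under the weight
\begin{equation}
\exp\Big\{\beta^2\sum_{a<b}\chi_{ab}S_aS_b+\sum_ay_aS_a\Big\}.
\end{equation}
A \emph{solution} is a pair obeying the stationarity equations of
Ref.~\onlinecite{JZ},
\begin{equation}\label{eq:JZ}
q=\E\,MM^{\mathsf T},\qquad \chi=\E\,C .
\end{equation}
In particular $\chi_{aa}=1-q_{aa}$. The internal energy per replica is
$u=-\frac{\beta}{2n}\Tr(\chi^2+2q\chi)$. The SK solution is the one with $n=1$
and $q>0$. Its energy is denoted $u_{SK}$.

Consider two copies of a solution whose fields have cross-covariance
$\beta^2(q-X)$. To first order in $X$ their overlap is $q-\Phi X$, where
\begin{equation}
\Phi X=\beta^2\,\E\,[CXC].
\end{equation}
This is the replicon operator. It is self-adjoint on symmetric matrices. We
define
\begin{equation}
\Lambda=1-\lambda_{\max}(\Phi),\qquad
\Lambda_{JZ}=1-\lambda_{\max}(\beta^2\E\,C^2).
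\end{equation}
Replicon stability means $\Lambda\ge0$. The generalized de Almeida-Thouless
condition of Ref.~\onlinecite{JZ} is $\Lambda_{JZ}\ge0$. The two coincide for
$n=1$. In general
\begin{equation}\label{eq:order}
\Lambda_{JZ}\le\Lambda\le1-\beta^2\lambda_{\max}(\chi)^2 .
\end{equation}
The first inequality follows from $\Tr XCXC\le\Tr X^2C^2$. The second follows
from Jensen's inequality with $X=vv^{\mathsf T}$, where $v$ is a top eigenvector
of $\chi$.

A \emph{critical sequence} is a sequence of solutions with fixed $n$ and
$\theta=1-T\downarrow0$ for which $\kappa=\lim(-\Lambda/\theta^2)$ exists and is
finite. The SK solution has $\kappa=4/3$. Let $\kappa_n$ be the infimum of
$\kappa$ over all critical sequences with at most $n$ replicas.

\subsection{Results}

The letter $A$ stands for absolute constants.

\begin{theorem}\label{th:all}
In zero field and for $0<T<1$, every solution has $\Lambda<0$ and
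$\Lambda_{JZ}\le-c(T)$, where $c(T)>0$ does not depend on $n$.
\end{theorem}

\begin{theorem}\label{th:log}
In zero field and for all $n\ge2$,
\begin{equation}
\frac1{288\,(8+\log_2n)}\le\kappa_n\le\frac A{\ln n}.
\end{equation}
Moreover, a critical sequence with $\operatorname{rank}q\le r$ has
$\kappa\ge1/[288(8+\log_2r)]$ whatever $n$ is, and $\kappa\ge4/3$ if $r=1$.
\end{theorem}

\begin{theorem}\label{th:ultra}
Along a zero-field critical sequence, $q/\theta$ is bounded. Each of its limit
points $Q$ has unit diagonal, and there are numbers $\zeta_a\ge0$ with
$n^{-1}\sum_a\zeta_a^6\le A\kappa^2$ such that
\begin{equation}\label{eq:ultra}
|Q_{ac}|\ge\min\{|Q_{ab}|,|Q_{bc}|\}-\zeta_a-\zeta_b-\zeta_c
\qquad\text{for all }a,b,c .
\end{equation}
All limit points of $(u-u_{SK})/\theta^4$ lie in
$[\frac29-A\kappa^2,\frac29]$.
\end{theorem}

Absolute values are needed in Eq.~\eqref{eq:ultra} because reversing one replica
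is a symmetry. The number $2/9$ is the value given by the critical expansion of
the Parisi solution.\cite{Parisi,JK} This identification is not used in the
proofs.

\subsection{Instability at all temperatures}\label{sec:All}

For any $q\succeq0$ and $\chi$ put $\bar C=\E C$, $\tilde C=C-\bar C$ and
$R=M-\bar Cy$. Gaussian integration by parts shows that $R$ is orthogonal to the
linear functions of $y$. Hence
\begin{equation}\label{eq:split}
\E MM^{\mathsf T}=\beta^2\bar Cq\bar C+\E RR^{\mathsf T},\qquad
\Phi X=\beta^2\bar CX\bar C+\beta^2\E\,\tilde CX\tilde C .
\end{equation}
Since $R$ is also odd, its Hermite expansion starts at degree three. The
Gaussian Poincar\'e inequality for the functions $v\cdot R$ then gives
$\beta^2\E\,\tilde Cq\tilde C\succeq3\E RR^{\mathsf T}$. For a solution we obtain
\begin{equation}\label{eq:Poincare}
\Phi q\succeq q+2\,\E RR^{\mathsf T}.
\end{equation}

Suppose that $q\ne0$ and let $v$ be a top eigenvector of $q$. The variable
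$v\cdot M$ is bounded and has positive variance, so it is not linear in $y$.
Therefore $\Tr(q\,\E RR^{\mathsf T})>0$, and pairing Eq.~\eqref{eq:Poincare}
with $q$ gives $\Lambda<0$. This holds for every $\beta>0$. If $q=0$, then
$\chi_{aa}=1$ and Eq.~\eqref{eq:order} gives $\Lambda\le1-\beta^2<0$.

For the uniform bound we may assume $1-\Lambda_{JZ}\le\beta$. Then
Eq.~\eqref{eq:order} yields $q_{aa}\ge1-\sqrt T=:2\sigma^2$. One of the two
terms in $q_{aa}=\E(\chi y)_a^2+\E R_a^2$ is thus at least $\sigma^2$. Since
$|R_a|\ge|(\chi y)_a|-1$, in either case
$\E R_a^2\ge c_0:=\E(\sigma|Z|-1)_+^2$, where $Z$ is a standard Gaussian
variable. Now take the trace of Eq.~\eqref{eq:Poincare}, and use
$\Tr\Phi q\le(1-\Lambda_{JZ})\Tr q$ and $\Tr q\le n$. The result is
$-\Lambda_{JZ}\ge2c_0$. This proves Theorem~\ref{th:all} with
$c(T)=\min\{\beta-1,2c_0\}$.

\section{Mean-field theory near the critical point}\label{sec:Critical}

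Since we want to cover all solutions, we must derive the scaling of the order
parameters with $\theta$. In this section the constants in $O(\cdot)$ may depend
on $n$ and on the sequence considered.

\subsection{Expansion of the single-site problem}

Let $q\succeq0$ and $\chi$ satisfy $\chi_{aa}=1-q_{aa}$. They need not solve
Eq.~\eqref{eq:JZ}. Put $B=\beta\chi-1$, $\varrho=\|B\|$ and $\delta=\|q\|$. Then
\begin{equation}\label{eq:diag}
q_{aa}=\theta-TB_{aa}.
\end{equation}
The spins are coupled by the off-diagonal part $k$ of $\beta B$. All derivatives
of $M$ in $(k,y)$ are bounded, being cumulants of bounded variables. As $M$ is
odd in $y$,
\begin{align*}
M_a&=(C(0)y)_a-\tfrac13y_a^3+O(\varrho|y|^3+|y|^5),\\
C&=C(0)-\operatorname{diag}(y_a^2)+O(\varrho|y|^2+|y|^4).
\end{align*}
If $\delta\to0$ and $\theta,\varrho=O(\delta)$, Wick's theorem therefore gives
\begin{equation}\label{eq:Wick}
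\E RR^{\mathsf T}=\tfrac23q^{\circ3}+O(\delta^4),\qquad
\beta^2\E\,\tilde CX\tilde C=2q^{\circ2}\circ X+O(\delta^3\|X\|).
\end{equation}

Assume next that $\varrho=O(\theta)$, so that $\delta=O(\theta)$ by
Eq.~\eqref{eq:diag}. With $v_a=1-\tanh^2y_a$, Taylor expansion in $k$ gives
\[
C_{aa}=v_a+O(\varrho|y|^2),\qquad
C_{ab}=k_{ab}v_av_b+(k^2)_{ab}+O(\varrho^2|y|^2+\varrho^3)\quad(a\ne b).
\]
The covariance of $v_a$ and $v_b$ is $2q_{ab}^2+O(\theta^3)$. By
Eq.~\eqref{eq:diag},
\[
\E v_a=1-q_{aa}(1+2\theta-2q_{aa})+O(\theta^3)
=\chi_{aa}+O(\theta\varrho+\theta^3).
\]
Using $\beta^2\chi_{aa}\chi_{bb}=1+B_{aa}+B_{bb}+O(\varrho^2)$, we arrive at
\begin{subequations}\label{eq:chi}
\begin{align}
(\bar C-\chi)_{aa}&=O(\theta\varrho+\theta^3),\\
\beta(\bar C-\chi)_{ab}&=(B^2)_{ab}+2q_{ab}^2B_{ab}
+O(\theta\varrho^2+\theta^3\varrho)\qquad(a\ne b).\label{eq:chi-off}
\end{align}
\end{subequations}

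\subsection{Scaling of the order parameters}

Take a critical sequence. Each limit point of $(q,\chi)$ is a solution at
$\beta=1$ with $\Lambda=0$. By Sec.~\ref{sec:All} it has $q=0$, so
$\delta\to0$. Equation~\eqref{eq:order} gives $B\preceq c_1\theta^2$ for some
constant $c_1$. By Eq.~\eqref{eq:diag} we then have
$q_{aa}\ge\theta-O(\theta^2)$, so $\theta=O(\delta)$. The positive semidefinite
matrix $c_1\theta^2-B$ has trace $O(\delta)$, so $\varrho=O(\delta)$ as well.

Equations~\eqref{eq:Poincare} and \eqref{eq:Wick} now imply
$-\Lambda\delta^2\ge\frac43\sum_{ab}q_{ab}^4-O(\delta^5)$. The sum is at least
$\delta^4/n^2$. Hence $\delta=O(\theta)$, and the first of
Eqs.~\eqref{eq:JZ} reads
\begin{equation}\label{eq:q}
Bq+qB+BqB=-\E RR^{\mathsf T}=-\tfrac23q^{\circ3}+O(\theta^4).
\end{equation}

We claim that $\varrho=O(\theta^2)$. Otherwise, along a subsequence,
$\varrho/\theta^2\to\infty$, $B/\varrho\to\hat B\preceq0$ with $\|\hat B\|=1$,
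and $q/\theta\to\hat q$ with $\hat q_{aa}\ge1$. Dividing Eq.~\eqref{eq:chi-off}
by $\varrho^2$ shows that $\hat B^2$ is diagonal. Then its positive square root
$-\hat B$ is diagonal too. The trace of Eq.~\eqref{eq:q}, divided by
$\theta\varrho$, gives $\Tr\hat B\hat q=0$. Thus $\hat B=0$, a contradiction.

Every subsequence consequently has a further subsequence along which
$q/\theta\to Q$ and $B/\theta^2\to-\frac23G$. The limit satisfies $Q\succeq0$,
$Q_{aa}=1$ and
\begin{subequations}\label{eq:L}
\begin{align}
GQ+QG&=Q^{\circ3},\label{eq:L1}\\
(G^2)_{ab}&=3Q_{ab}^2G_{ab}\qquad(a\ne b).\label{eq:L2}
\end{align}
\end{subequations}
By Eqs.~\eqref{eq:split} and \eqref{eq:Wick},
$\Phi=1+\frac23\theta^2\cL+o(\theta^2)$, where
\begin{equation}\label{eq:Lop}
\cL X=3Q^{\circ2}\circ X-GX-XG .
\end{equation}
Therefore $\kappa=\frac23\epsilon$ with $\epsilon=\lambda_{\max}(\cL)$. Since
$\cL Q=2Q^{\circ3}$, we have $\epsilon>0$. If $Q$ has rank one, its entries are
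$\pm1$ and $\cL Q=2Q$. This proves the last claim of Theorem~\ref{th:log}.

\subsection{Internal energy}

Equation~\eqref{eq:diag} turns the definition of $u$ into
\[
-2nu=n(T+2\theta)+T\Tr B^2+2\Tr qB .
\]
By Eq.~\eqref{eq:q}, $2\Tr qB=-\sum_a\E R_a^2+O(\theta^5)$. Setting $k=0$
changes $R_a$ by $O(\theta^{7/2})$ in $L^2$. Hence
$\E R_a^2=\psi(\beta^2q_{aa})+O(\theta^5)$, where
$\psi(t)=\frac23t^3+c_2t^4$ and $c_2$ is a number. By Eq.~\eqref{eq:diag} this
equals $\psi(\beta^2\theta)-2\theta^2B_{aa}+O(\theta^5)$. Apart from a function
of $\theta$ alone, $-2u$ thus equals $n^{-1}\Tr(B+\theta^2)^2+O(\theta^5)$. The
SK solution has $G=\frac12$, and so
\begin{equation}\label{eq:energy}
\frac{u-u_{SK}}{\theta^4}\to\frac29(1-D),\qquad
D=\frac1n\Tr\Big(G-\frac32\Big)^2 .
\end{equation}

\section{Two real replicas}\label{sec:Two}

For $n=2$ and $Q_{12}=s\in(0,1)$, Eq.~\eqref{eq:L1} gives
$G_{11}=G_{22}=(1+s^2)/2$ and $G_{12}=-s/2$. The two sides of
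Eq.~\eqref{eq:L2} differ by $s(2s^2-1)/2$, which changes sign at $s=1/\sqrt2$.
At this point the eigenvalues of $\cL$ are $3/2$ and $(3\pm\sqrt{17})/4$. The
argument of Sec.~\ref{sec:Lift} turns the sign change into a solution of
Eq.~\eqref{eq:JZ} for small $\theta$, with
\[
\kappa=(3+\sqrt{17})/6\approx1.19<4/3 .
\]
This branch has both $q_{12}<q_{11}$ and $\chi_{12}>0$, a combination not found
in Ref.~\onlinecite{JZ}. It shows that structure in $q$ can improve stability.
We now ask by how much.

\section{Hierarchical organization imposed by stability}\label{sec:Hierarchy}

Let $(Q,G)$ be any solution of Eqs.~\eqref{eq:L} with $Q\succeq0$, unit diagonal
and rank at most $r$. We assume no symmetry among the replicas, and $G$ need not
commute with $Q$.

\subsection{Decomposition of the overlap into levels}

We first split $Q$ into levels. For integers $i,j,k\ge0$ let $\sigma(i,j,k)$ be
their maximum, increased by one if the maximum is attained at least twice. This
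is the Horton-Strahler rule for ordering the branches of a river
network.\cite{Strahler} It satisfies
\begin{equation}\label{eq:Strahler}
2^{\sigma(i,j,k)}\le2^i+2^j+2^k .
\end{equation}
We claim that there are matrices $Q_l\succeq0$, $l\ge0$, with $\sum_lQ_l=Q$ and
\begin{gather}
GQ_l+Q_lG=\sum_{\sigma(i,j,k)=l}Q_i\circ Q_j\circ Q_k
+4\epsilon\,(Q_{l+1}-1_{l\ge1}Q_l),\label{eq:levels}\\
\sum_l2^l\Tr Q_l\le2n\sqrt r .\label{eq:tail}
\end{gather}

To prove this, keep only the levels $l\le N$, replace $\sigma$ by
$\min\{\sigma,N\}$, and set $Q_{N+1}=0$. Choose $s>4\epsilon$ such that $G+s/2$
is positive definite. Given positive semidefinite $Q_0,\dots,Q_N$ with sum $Q$,
let $Z_l$ be the right-hand side of Eq.~\eqref{eq:levels} plus $sQ_l$. Then
$Z_l\succeq0$ and $\sum_lZ_l=Q^{\circ3}+sQ$. The unique solution of
$GQ'_l+Q'_lG+sQ'_l=Z_l$ is
\[
Q'_l=\int_0^\infty e^{-t(G+s/2)}Z_l\,e^{-t(G+s/2)}\,dt\succeq0 ,
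\]
and $\sum_lQ'_l=Q$ by Eq.~\eqref{eq:L1}. We have defined a continuous map of a
compact convex set into itself. Brouwer's theorem gives a fixed point, which
solves the truncated Eq.~\eqref{eq:levels}.

Multiply that equation by $2^l$ and sum over $l$. With $X=\sum_l2^lQ_l$,
Eq.~\eqref{eq:Strahler} gives $2\epsilon(X-Q_0)\preceq\cL X$. Pairing with
$X\succeq0$ yields $2\epsilon(\|X\|^2-\Tr XQ_0)\le\epsilon\|X\|^2$. This is the
only place where stability enters. It follows that $\|X\|\le2\|Q_0\|\le2n$. The
range of $X$ lies in that of $Q$, so $\Tr X\le2n\sqrt r$. This bound is uniform
in $N$, and a subsequential limit $N\to\infty$ proves the claim.

We shall use the sum in Eq.~\eqref{eq:levels} in the form
\begin{equation}\label{eq:ties}
\sum_{\sigma(i,j,k)=l}Q_i\circ Q_j\circ Q_k
=Q_{\le l}^{\circ3}-Q_{<l}^{\circ3}-Y_l+Y_{l-1}.
\end{equation}
Here $Q_{\le l}$ and $Q_{<l}$ are partial sums, $Y_{-1}=0$, and
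$Y_l=3Q_l^{\circ2}\circ Q_{<l}+Q_l^{\circ3}\succeq0$ collects the ties at level
$l$.

\subsection{Sum rule and the lower bound}

We evaluate $\Tr GQG$ in two ways. Pairing Eq.~\eqref{eq:L1} with $G$ gives
$2\Tr GQG=\Tr GQ^{\circ3}$. By Eq.~\eqref{eq:L2} the matrix
$G^2-3Q^{\circ2}\circ G$ is diagonal. Pairing it with $Q$ gives
$\Tr GQG-3\Tr GQ^{\circ3}=\Tr(G^2-3G)$. Together these yield the sum rule
\begin{equation}\label{eq:sumrule}
\frac1n\Tr GQG=\frac9{20}-\frac D5 .
\end{equation}

For the second evaluation fix a replica $a$. Put $p_l=(Q_l)_{aa}$,
$F_l=p_0+\dots+p_l$, $F_{-1}=0$ and $t_l=(Y_l)_{aa}$. Let
\[
g_l=\tfrac12(F_l^2+F_lF_{l-1}+F_{l-1}^2),
\]
which is the mean of $\frac32x^2$ over $[F_{l-1},F_l]$. Define the nonnegative
numbers
\[
V_a=\sum_lF_lp_l^2,\qquad W_a=\sum_lF_l^2p_l^3,\qquad
\Delta_a=\sum_l\big[(G-g_l)Q_l(G-g_l)\big]_{aa}.
\]
Since $\sum_lp_l=1$, we have $V_a^2\le W_a$. The $aa$ entry of
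Eq.~\eqref{eq:levels} is
\[
2(GQ_l)_{aa}=2g_lp_l-t_l+t_{l-1}+4\epsilon(p_{l+1}-1_{l\ge1}p_l).
\]
We insert this into the expansion of $\Delta_a$ and sum by parts:
\begin{equation}\label{eq:GQG}
(GQG)_{aa}=\Delta_a+\sum_lg_l^2p_l
+\sum_l(t_l-4\epsilon p_{l+1})(g_{l+1}-g_l).
\end{equation}

Three estimates are needed. First, the variance of $\frac32x^2$ on
$[F_{l-1},F_l]$ is at most $(3F_l)^2p_l^2/12$, and
$\int_0^1(\frac32x^2)^2dx=\frac9{20}$. Hence
$\sum_lg_l^2p_l\ge\frac9{20}-\frac34W_a$. Second,
\[
F_lp_l^2\le t_l\le3F_lp_l^2,\qquad
g_{l+1}-g_l=\tfrac12(p_l+p_{l+1})(F_{l-1}+F_l+F_{l+1})\ge F_lp_l ,
\]
so that $\sum_lt_l(g_{l+1}-g_l)\ge W_a$. The gain from the ties thus exceeds the
loss from replacing $\frac32x^2$ by a step function. Third,
\[
F_{l+1}p_lp_{l+1}=F_lp_lp_{l+1}+p_lp_{l+1}^2
\le\tfrac12F_lp_l^2+\tfrac32F_{l+1}p_{l+1}^2 ,
\]
which implies
\[
\sum_lp_{l+1}(g_{l+1}-g_l)
\le\tfrac32\sum_lF_{l+1}p_{l+1}(p_l+p_{l+1})\le\tfrac92V_a .
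\]
Equation~\eqref{eq:GQG} now gives
$(GQG)_{aa}\ge\frac9{20}+\Delta_a+\frac14V_a^2-18\epsilon V_a$.

We average over $a$, denoting the average by angular brackets, and compare with
Eq.~\eqref{eq:sumrule}. The constants $9/20$ cancel, leaving
\[
\tfrac15D+\langle\Delta\rangle+\tfrac14\langle V^2\rangle
\le18\epsilon\langle V\rangle .
\]
As $\langle V\rangle^2\le\langle V^2\rangle$, we conclude that
\begin{equation}\label{eq:master}
\langle V\rangle\le72\epsilon,\qquad
\tfrac15D+\langle\Delta\rangle+\tfrac14\langle V^2\rangle\le1296\,\epsilon^2 .
\end{equation}
With Eq.~\eqref{eq:energy}, this proves the energy statement of
Theorem~\ref{th:ultra}.

A small $V_a$ requires the weights $p_l$ to be spread over many levels, whereas
Eq.~\eqref{eq:tail} allows only about $\frac12\log_2r$ of them. Indeed, take
$N=\lceil\frac12\log_2r\rceil+3$. Then Eq.~\eqref{eq:tail} gives
$\langle F_{N-1}\rangle\ge\frac34$. By the Cauchy-Schwarz inequality,
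\[
\sqrt{NV_a}\ge\sum_{l<N}\sqrt{F_l}\,p_l\ge\tfrac23F_{N-1}^{3/2}.
\]
Jensen's inequality gives $\langle V\rangle\ge3/(16N)$, and hence
\begin{equation}
\kappa=\tfrac23\epsilon\ge\frac1{576N}\ge\frac1{288(8+\log_2r)} .
\end{equation}
The lower bounds of Theorem~\ref{th:log} are proved.

\subsection{Ultrametricity}

The off-diagonal entries of Eq.~\eqref{eq:levels} have not been used yet. Let
$Q(s)=Q_{<l}+(s-l)Q_l$ for $l\le s\le l+1$, and $Q(\infty)=Q$. Define
\[
d_{ab}(s)=\big[Q_{aa}(s)^2+Q_{bb}(s)^2-2Q_{ab}(s)^2\big]^{1/2}.
\]
The matrix $Q(s)^{\circ2}$ is positive semidefinite and increases with $s$ in
the order $\succeq$. Thus $d(s)$ is a pseudometric on the replicas, and it is
nondecreasing in $s$. From $Q_{ab}(s)^2\le Q_{aa}(s)Q_{bb}(s)$ we obtain
\begin{equation}\label{eq:d}
|Q_{aa}(s)-Q_{bb}(s)|\le d_{ab}(s),\qquad
\big|Q_{aa}(s)-|Q_{ab}(s)|\big|\le d_{ab}(s).
\end{equation}
For the second inequality, note that
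$d_{ab}\ge|Q_{aa}-Q_{ab}^2/Q_{aa}|$ at every $s$ with $Q_{aa}(s)>0$.

Write $g_l^a$ for the numbers $g_l$ belonging to replica $a$. Integration over
$[l,l+1]$ gives
\[
(g_l^a+g_l^b)(Q_l)_{ab}-\big(Q_{\le l}^{\circ3}-Q_{<l}^{\circ3}\big)_{ab}
=\tfrac32(Q_l)_{ab}\int_l^{l+1}d_{ab}(s)^2\,ds .
\]
We bound the left-hand side by Eqs.~\eqref{eq:levels} and \eqref{eq:ties}. The
Cauchy-Schwarz inequality gives
\[
\sum_l\big|[(G-g_l^a)Q_l]_{ab}\big|\le\sqrt{\Delta_a},\qquad
\sum_l|(Q_l)_{ab}|\le1,\qquad
\sum_l|(Y_l)_{ab}|\le\tfrac32(V_a+V_b).
\]
Consequently
\begin{equation}\label{eq:freeze}
\frac32\int_0^\infty d_{ab}(s)^2\,|Q_{ab}'(s)|\,ds\le\eta_a+\eta_b,
\qquad\eta_a=\sqrt{\Delta_a}+3V_a+4\epsilon ,
\end{equation}
and $\langle\eta^2\rangle\le A\epsilon^2$ by Eq.~\eqref{eq:master}. In words,
once two replicas have separated, their overlap hardly changes any more.

Fix $a,b,c$ and put $\xi=\max\{\eta_a,\eta_b,\eta_c\}^{1/3}$. For $\xi'\ge\xi$
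let $s_{ab}(\xi')\in[0,\infty]$ be the largest $s$ with $d_{ab}(s)\le\xi'$. By
Eq.~\eqref{eq:freeze}, $Q_{ab}(s)$ varies by at most $2\xi$ beyond this point.
Equation~\eqref{eq:d} therefore gives
\begin{equation}\label{eq:branch}
\big||Q_{ab}|-Q_{aa}(s_{ab}(\xi'))\big|\le\xi'+2\xi ,
\end{equation}
and the same holds for every ordered pair among $a,b,c$. Let
$s=\min\{s_{ab}(\xi),s_{bc}(\xi)\}$. The triangle inequality gives
$s_{ac}(2\xi)\ge s$. Using Eqs.~\eqref{eq:branch}, \eqref{eq:d} and
\eqref{eq:branch} in turn, we find
\[
|Q_{ac}|\ge Q_{aa}(s)-4\xi\ge Q_{bb}(s)-5\xi
\ge\min\{|Q_{ab}|,|Q_{bc}|\}-8\xi .
\]
The choice $\zeta_a=8\eta_a^{1/3}$ completes the proof of
Theorem~\ref{th:ultra}.

\section{Successive integer replications}\label{sec:Tree}

It remains to reach $\kappa=O(1/\ln n)$. We borrow from
Ref.~\onlinecite{DGO} the idea of giving both $q$ and $\chi$ a block structure
with blocks larger than one. To match the lower bound, however, we must solve
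the equations with $K$ levels while the replication factor stays bounded as $K$
grows.

\subsection{Equations on a tree}

Fix a large integer $\nu$ and put $x=1/\nu$ and $w=1/(\nu-1)$, so that
$x(1+w)=w$. The replicas are the leaves of a tree of depth $K\ge1$. Every inner
vertex has $\nu$ children, except that those at depth $K-1$ have $\nu+1$. The
extra child will cancel a boundary term. A block at depth $j<K$ has
$m_j=(\nu+1)\nu^{K-1-j}$ leaves, $m_K=1$, and $n=m_0$.

Let $P_j$ be the orthogonal projection onto the vectors that are constant on the
blocks at depth $j$, and let $P_{-1}=0$. For
$0=q^*_{-1}<q^*_0<\dots<q^*_K$ we take
\begin{equation}\label{eq:tree}
Q=\sum_{j=0}^K(q^*_j-q^*_{j-1})\,m_jP_j,\qquad
G=\frac32\sum_{j=0}^Kg_j(P_j-P_{j-1}).
\end{equation}
Equations~\eqref{eq:L} are invariant under $(Q,G)\to(tQ,t^2G)$, so we may impose
$Q_{aa}=1$ at the end. Equation~\eqref{eq:L1} holds if we define
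\begin{equation}\label{eq:g}
g_j=\frac{\sum_{i\ge j}m_i\,(q_i^{*3}-q_{i-1}^{*3})}
{3\sum_{i\ge j}m_i\,(q^*_i-q^*_{i-1})}.
\end{equation}
Put $\gamma_j=g_{j+1}-g_j$ and $\tilde g_j=(g_j+g_{j+1})/2$. If the last common
ancestor of $a$ and $b$ has depth $j<K$, then
\begin{equation}\label{eq:residual}
(G^2)_{ab}-3Q_{ab}^2G_{ab}=-\frac92\,(h_j-q_j^{*2})\sum_{i\le j}
\frac{\gamma_i}{m_i},\qquad
h_j=\frac{\sum_{i\le j}x^{j-i}\gamma_i\tilde g_i}
{\sum_{i\le j}x^{j-i}\gamma_i}.
\end{equation}

We parametrize the overlaps by $z=(z_0,\dots,z_{K-1})\in[0,\frac12]^K$. Start
from $q_{-1}=0$ and $q_0=\delta_0=1$. Set $q_{j+1}=q_j+\delta_{j+1}$, where
$\delta_{j+1}$ is the unique positive root of
\[
q_j(\delta_j-\delta_{j+1})=z_j(\delta_j^2+\delta_{j+1}^2).
\]
With $\alpha_j=q_j^2-q_{j-1}^2$, this definition implies
\begin{equation}\label{eq:box}
\begin{gathered}
\delta_j/3\le\delta_{j+1}\le\delta_j,\qquad
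\delta_j-\delta_{j+1}\le\delta_j^2/q_j,\qquad
\delta_j^2\le\alpha_j\le2q_j\delta_j,\\
\alpha_{j+1}-\alpha_j=(1-2z_j)(\delta_j^2+\delta_{j+1}^2)\ge0 .
\end{gathered}
\end{equation}
Finally we stretch the last step: $q_j^*=q_j$ for $j<K$, and
$q_K^*=q_{K-1}+(1+2w)\delta_K$.

\subsection{Sign of the residual}\label{sec:Sign}

In this subsection the constants in $O(\cdot)$ are absolute. We show that
\begin{equation}\label{eq:sign}
h_j-q_j^2=\tfrac16(1-3z_j)(\delta_j^2+\delta_{j+1}^2)+O(x\delta_j^2),
\qquad0\le j<K .
\end{equation}
Let $c_j=\frac12(q_j^2+q_{j-1}^2)-\frac16\delta_j^2$ be the mean of $t^2$ over
$[q_{j-1},q_j]$. By Eq.~\eqref{eq:box},
$\alpha_j\le c_{j+1}-c_j\le\alpha_j+O(\delta_j^2)$. The main term of
Eq.~\eqref{eq:sign} is exactly $\frac12(c_j+c_{j+1})-q_j^2$. We must show that
the forward average in $g_j$ and the backward average in $h_j$ produce opposite
shifts.

For $j<K$, Eq.~\eqref{eq:g} reads $g_j=(1-\pi_j)c_j+\pi_jg_{j+1}$, where
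\[
\pi_j=1-\frac{\delta_j}{\sum_{i\ge0}x^i\delta_{\min\{j+i,K\}}}.
\]
Here we used $(1+2w)/(\nu+1)=\sum_{i\ge1}x^i$, which is the reason for the extra
child. Since $0\le\delta_j-\delta_{\min\{j+i,K\}}\le i\delta_j^2/q_j$, we have
$0\le\pi_j\le x$ and $\pi_j=x+O(x\delta_j/q_j)$. Let $e_j=g_j-c_j-w\alpha_j$.
The stretching of the last step gives
$g_K-c_K=2wq_{K-1}\delta_K+O(x\delta_K^2)$, so $e_K=O(x\delta_K^2)$. For $j<K$,
\[
e_j=\pi_j(c_{j+1}-c_j+w\alpha_{j+1}+e_{j+1})-w\alpha_j
=\pi_je_{j+1}+O(x\delta_j^2).
\]
As $\delta_j$ is nonincreasing, downward induction yields
\begin{equation}\label{eq:forward}
g_j=c_j+w\alpha_j+O(x\delta_j^2).
\end{equation}
In particular $\gamma_j=\alpha_j+O(\delta_j^2)$, and $\gamma_j\ge\alpha_j/2>0$
for large $\nu$.

Similarly, $h_0=\tilde g_0$ and $h_j=(1-\pi'_j)\tilde g_j+\pi'_jh_{j-1}$, where
\[
\pi'_j=1-\frac{\gamma_j}{\sum_{i\ge0}x^i\gamma_{j-i}}
\]
and $\gamma_i=0$ for $i<0$. We have $\gamma_i-\gamma_{i-1}=O(\delta_i^2)$ for
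$0\le i<K$, and hence $\gamma_j-\gamma_{j-i}=O(9^i\delta_j^2)$. For $\nu\ge18$
the denominator is therefore $\gamma_j/(1-x)+O(x\delta_j^2)$. It follows that
$\pi'_j=x+O(x\delta_j^2/\alpha_j)=O(x)$. Let $e'_j=h_j-\tilde g_j+w\alpha_j$.
Then $e'_0=w=O(x\delta_0^2)$, and
\[
e'_j=\pi'_j(\tilde g_{j-1}-\tilde g_j-w\alpha_{j-1}+e'_{j-1})+w\alpha_j
=\pi'_je'_{j-1}+O(x\delta_j^2).
\]
For large $\nu$ we have $9\pi'_j\le\frac12$, and upward induction gives
$e'_j=O(x\delta_j^2)$. Together with Eq.~\eqref{eq:forward}, this yields
$h_j=\frac12(c_j+c_{j+1})+O(x\delta_j^2)$, which is Eq.~\eqref{eq:sign}.

We now fix $\nu$, independently of $K$, so large that $h_j-q_j^2$ is positive on
the face $z_j=0$ and negative on the face $z_j=\frac12$.

\subsection{Size of the instability}

Let $\alpha^*_j=q_j^{*2}-q_{j-1}^{*2}$. Then
$Q^{\circ2}=\sum_j\alpha^*_jm_jP_j$. Since $g_j\ge q_{j-1}^2$, we also have
$G\succeq\frac32\sum_j\alpha_j^*(1-P_j)$. Let $X_b$ be the $b$th column of a
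symmetric matrix $X$, and let $E_j^b$ be the coordinate projection onto the block
at depth $j$ that contains $b$. Then
\[
\Tr X\cL X\le3\sum_b\sum_j\alpha_j^*\,X_b^{\mathsf T}(E_j^b+P_j-1)X_b .
\]
The projections $E_j^b$ and $P_j$ commute, so
$E_j^b+P_j-1\preceq E_j^bP_j=f_jf_j^{\mathsf T}$. Here $f_j$ is the normalized
indicator of the block. We have $0\le f_i\cdot f_j\le\nu^{-|i-j|/2}$, so the row
sums of this Gram matrix are at most $3$. Thus
$\sum_jf_jf_j^{\mathsf T}\preceq3$.

By Eq.~\eqref{eq:box}, $\alpha_j^*\le\alpha_K^*\le4q_K^*\delta_K$ and
$q_K^*\ge(K+1)\delta_K$. After normalization to unit diagonal we obtain, for
every $z$,
\begin{equation}\label{eq:upper}
\lambda_{\max}(\cL)\le\frac{9\alpha_K^*}{q_K^{*2}}\le\frac{36}{K+1}.
\end{equation}

\subsection{Exact solutions below the critical temperature}\label{sec:Lift}

We use the Poincar\'e-Miranda theorem:\cite{Miranda} a continuous map from a box
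in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$th
component has opposite signs on the two faces orthogonal to the $i$th axis.

Fix $K$, and let $Q(z)$ and $G(z)$ be the normalized matrices~\eqref{eq:tree}.
For $\omega\in[-\tau,\tau]^{K+1}$ put
\[
G=G(z)+\sum_j\omega_j(P_j-P_{j-1}),\qquad
\chi=T(1-\tfrac23\theta^2G),\qquad q=(1-\chi_{11})\,Q(z).
\]
Then $q\succeq0$ for small $\theta$, and $\chi_{aa}=1-q_{aa}$. The matrices
$\E MM^{\mathsf T}$ and $\E C$ are invariant under the automorphisms of the
tree, so they lie in the span of the $P_j$. By
Eqs.~\eqref{eq:split}, \eqref{eq:Wick} and \eqref{eq:chi}, uniformly in
$(z,\omega)$,
\begin{align*}
\theta^{-3}(\E MM^{\mathsf T}-q)&\to
-\tfrac43\,Q(z)\sum_j\omega_j(P_j-P_{j-1}),\\
\theta^{-4}(\E C-\chi)_{ab}&\to
\tfrac49\big[(G^2)_{ab}-3Q_{ab}(z)^2G_{ab}\big]\qquad(a\ne b).
\end{align*}
Since $Q(z)$ is positive definite, the $j$th eigenvalue of the first limit has
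opposite strict signs on the faces $\omega_j=\pm\tau$. For small $\tau$, the
depth-$j$ entry of the second has opposite strict signs on the faces $z_j=0$ and
$z_j=\frac12$, by Eq.~\eqref{eq:residual} and Sec.~\ref{sec:Sign}.

These signs persist for small $\theta>0$. The $2K+1$ residuals therefore have a
common zero. The diagonal part of $\chi=\E C$ then follows from
$C_{aa}=1-M_a^2$. We have obtained exact solutions of Eq.~\eqref{eq:JZ} for all
sufficiently small $\theta$.

As $\theta\to0$ they have $\omega\to0$. A subsequence along which $z$ converges
is thus a critical sequence, and $\kappa\le24/(K+1)$ by Eq.~\eqref{eq:upper}. It
uses at most $(\nu+1)^K$ replicas. Given $n\ge2$, take the largest $K$ with
$(\nu+1)^K\le n$, using the SK solution if $K=0$. This gives
$\kappa_n\le24\ln(\nu+1)/\ln n$ and completes the proof of
Theorem~\ref{th:log}.

\section{Conclusions}\label{sec:Conclusions}

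We examined all solutions of the zero-field real-replica equations with an
integer number of replicas. None of them is stable below $T_c$, as anticipated in
Ref.~\onlinecite{JZ}. The stability condition used there is violated by a margin
that no number of replicas can reduce to zero. The replicon coefficient $\kappa$
at the transition, on the other hand, can be made arbitrarily small. Its optimal
value is of order $1/\ln n$. A value of $\kappa$ that analytic continuation
reaches with about $\kappa^{-1/2}$ levels therefore costs $\exp\Theta(1/\kappa)$
integer replicas, however they are organized.

For integer $n$ the structure cannot reside in the susceptibilities alone. With
equal overlaps $q_{ab}$, no matrix $\chi$ improves on the SK coefficient $4/3$,
and a small $\kappa$ requires an overlap matrix of exponentially large rank. The
same inequality that gives this bound forces the absolute overlaps to be nearly
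ultrametric and fixes the $\theta^4$ term of the energy. In these two respects
the equations admit no nearly stable alternative to the Parisi organization at
the transition.

Theorems~\ref{th:log} and \ref{th:ultra} concern the limit $T\uparrow T_c$ at
fixed $n$. Their constants are independent of $n$, but we have not controlled the
width of the critical window as $n$ grows. Whether the logarithmic law holds at a
fixed temperature, or in a magnetic field, remains open.

\end{document}
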